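# Exponentially Many Broadcasts from a Communication Threshold in Distributed Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed value iteration with state aggregation, an agent saves messages by broadcasting its aggregate cost only when that cost has moved by more than a threshold $C$. We show that this rule can increase communication exponentially, even on a complete synchronous network without delays. Consider $q$ agents, discount factor $\alpha$, horizon $H=1/(1-\alpha)\ge 2$, and a start within $2C$ of the fixed point. If agents always broadcast, no change exceeds $C$ after $2H$ iterations. With the threshold alone, the worst-case number of iterations containing a broadcast is $(2q/H)^{\Theta(H)}$ for $q\ge H\ge 220$, and $H^{\Theta(q)}$ for $q\ge10$ and $H\ge256q^3$. If agents must also broadcast after $B$ silent iterations, the threshold is exceeded in $\Theta(BH)$ iterations in the worst case, for $12\le B\le 2^{\lfloor\min(q,H)/220\rfloor}$. The lower bounds hold for deterministic routing problems on which aggregation is exact and only one agent starts with a wrong value.

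## I. Introduction

State aggregation replaces the values of many states by a single number [2]. This makes it useful when a dynamic program is divided among agents: each agent keeps detailed values for its own states and publishes only their average [3]. Vertovec and Margellos [1] reduce communication further with a threshold. An agent publishes a new average only if it differs enough from the previous one, or if the agent has been silent for $B$ iterations. They establish linear convergence, note that the rate depends on $B$, and report few broadcasts in a routing experiment. We ask what the threshold can guarantee in the worst case.

The closest earlier results are the termination theorems of Bertsekas and Tsitsiklis [4] and Savari and Bertsekas [5]. They show that asynchronous contraction iterations stop in finite time when small updates are suppressed. The Bellman–Ford algorithm can send exponentially many messages under adversarial delays, although not under the probabilistic assumptions of [6]. There, thresholds are a remedy: Awerbuch, Bar-Noy and Gopal [7] use them to obtain polynomial message counts.

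Triggering has also been applied to distributed Q-learning [8]. The survey [9] points out the lack of guarantees comparing it with periodic communication, and [10] gives a noisy consensus problem in which periodic communication performs better. A recent lower bound for distributed dynamic programming [11] comes from distances in the communication graph. In our examples every agent hears every other agent immediately, and the threshold itself causes the slowdown. We know of no earlier superpolynomial lower bound in this setting.

We make three contributions. (i) We bound the number of iterations in which the threshold is exceeded, for every instance and every $B$. (ii) We construct routing problems that match this bound in the ranges stated in the abstract. The match is up to a constant factor for finite $B$, and up to a constant in the exponent for $B=\infty$. (iii) We show that the effect requires a choice of actions, and that it disappears if agents solve their local problems exactly and broadcast all decreases before any increases.

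Section II fixes the model. Section III proves the upper bounds, Section IV gives the constructions, and Section V lists what remains open.

## II. Problem Setup

### A. Partitioned Markov decision processes

A finite state set $\mathcal X$ is partitioned into blocks $I_1,\dots,I_q$, one per agent. State $i$ has a finite action set $U(i)$, transition probabilities $p(i,u,j)$ and costs $g(i,u,j)$. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$. Agent $\ell$ has disaggregation probabilities $d_{\ell i}$ on $I_\ell$.

Let $V(i)$ be the local value of state $i$, and let $b_\ell$ be the value last broadcast by agent $\ell$. The vector $z=(V,b)$ has one coordinate per state and one per agent. For $i\in I_\ell$ define

$$G_i(z)=\min_{u\in U(i)}\sum_j p(i,u,j)\,[g(i,u,j)+\alpha W_\ell(j)],\qquad G_\ell(z)=\sum_{i\in I_\ell}d_{\ell i}V(i).$$

Here $W_\ell(j)=V(j)$ for $j\in I_\ell$, and $W_\ell(j)=b_{\ell'}$ for $j\in I_{\ell'}$ with $\ell'\ne\ell$.

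All norms are maximum norms. The map $G$ is monotone and nonexpansive, and each $G_i$ is $\alpha$-Lipschitz. Hence $G\circ G$ is a contraction and $G$ has a unique fixed point $z^*=(V^*,b^*)$. Throughout, $R\ge C$ is an upper bound on $\|z^0-z^*\|$.

### B. Value iteration with a threshold

Fix $C>0$ and $B\in\{0,1,\dots,\infty\}$. In each iteration, all agents do the following in parallel.

1. Agent $\ell$ sweeps once through $I_\ell$, replacing each $V(i)$ by $G_i(z)$.
2. It computes $r_\ell=G_\ell(z)$.
3. It broadcasts, which sets $b_\ell\leftarrow r_\ell$, if $|r_\ell-b_\ell|>C$ or if it was silent in each of the $B$ preceding iterations.

A broadcast reaches everyone before the next iteration. This is the method described in [1, Sec. II-B], on a network whose links are always available. For $B=0$ agents always broadcast. For $B=\infty$ only the threshold operates.

A broadcast is *triggered* if $|r_\ell-b_\ell|>C$, and *forced* otherwise. An iteration is *active* if it contains a triggered broadcast. We write $N$ for the number of active iterations in a run.

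## III. Algorithm Analysis

**Theorem III.1.** *Let $m=\lceil H\ln(2R/C)\rceil$. Every run satisfies*

$$N\le\binom{q+m}{q}-1 .$$

*If $B$ is finite, no iteration after the first $(B+1)m$ is active.*

*Proof.* We use nested boxes, as is standard for asynchronous iterations [4]. For a set $S$ of agents, an *$S$-box* is an order interval $[\underline z,\overline z]$ such that $\underline z_\ell=\overline z_\ell$ for all agents $\ell\notin S$, and

$$\underline z_\nu\le G_\nu(\underline z),\qquad G_\nu(\overline z)\le\overline z_\nu\qquad\text{for all }\nu\in\mathcal X\cup S .$$

Its *width* is $\|\overline z-\underline z\|$. Suppose that $z$ lies in an $S$-box and that only agents of $S$ broadcast. Then three facts hold.

(a) *The vector $z$ stays in the box.* Every update replaces some $z_\nu$, $\nu\in\mathcal X\cup S$, by $G_\nu(z)$, and $G$ is monotone. In particular, no broadcast is triggered if the width is at most $C$.

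(b) *For $\ell\in S$, the vector $z$ lies in an $(S\setminus\{\ell\})$-box of no greater width.* Set coordinate $\ell$ of both corners to $z_\ell$. Monotonicity preserves the remaining inequalities.

(c) *After one or more iterations in which every agent of $S$ has broadcast at least once, $z$ lies in an $S$-box of at most $\alpha$ times the width.* Put $\overline z'_i=G_i(\overline z)$ for states and $\overline z'_\ell=\sum_i d_{\ell i}\overline z'_i$ for $\ell\in S$, leaving the other coordinates unchanged. Define $\underline z'$ in the same way. Then $\overline z'\le\overline z$, so $G_i(\overline z')\le\overline z'_i$. Also $G_\ell(\overline z')=\overline z'_\ell$ for $\ell\in S$. The lower corner is symmetric, so this is an $S$-box, and its width has shrunk by the factor $\alpha$. By (a), all local values lie in the new box from the first sweep onward. Hence so does every value broadcast.

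Consider stretches of iterations that start in an $S$-box with $|S|=s$ and width at most $C\alpha^{-n}$, and in which only agents of $S$ broadcast. Let $\Phi(s,n)$ be the supremum of the number of active iterations in such a stretch. Then $\Phi(0,n)=\Phi(s,0)=0$.

Split a stretch at the first iteration by which every agent of $S$ has broadcast. Fact (b) applies before that iteration, or to the whole stretch if there is none. Fact (c) applies after it. Therefore

$$\Phi(s,n)\le\Phi(s-1,n)+1+\Phi(s,n-1),$$

and induction gives $\Phi(s,n)+1\le\binom{s+n}{s}$.

The interval $[z^*-R\mathbf 1,z^*+R\mathbf 1]$ is a box for the set of all agents, and $2R\le C\alpha^{-m}$. This proves the first claim. For finite $B$, every agent broadcasts in any $B+1$ consecutive iterations. Applying (c) $m$ times and then (a) proves the second claim. ∎

A large initial error adds little to this bound. A sweep leaves every local error at most $\alpha\|z-z^*\|$, and after step 3 each $b_\ell$ is within $C$ of $r_\ell$. Thus, after $k$ iterations,

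$$\|z^k-z^*\|\le\alpha^kR+CH. \tag{1}$$

So $m$ may be replaced by $\lceil H\ln 4H\rceil$ at the price of $\lceil H\ln(R/C)\rceil$ additional iterations.

The binomial coefficient can be exponentially large. Without minimization it is far from the truth, as the residual accounting used for local PageRank computations [12] shows.

**Proposition III.2.** *If every state has one action, each agent makes at most $4HR/C$ triggered broadcasts.*

*Proof.* Here $G$ is affine, with a nonnegative matrix $M$. In a finite initial part of the run, let $\Delta_\nu$ be the total absolute change of $z_\nu$, and let $\Delta=\max_\nu\Delta_\nu$.

The first update of $z_\nu$ moves it by the initial residual $G_\nu(z^0)-z^0_\nu$ plus the change in $G_\nu(z)$ so far. That residual is at most $2R$ in size. Each later update moves $z_\nu$ by the change in $G_\nu(z)$ since the previous update. Hence $\Delta_\nu\le2R+\sum_{\nu'}M_{\nu\nu'}\Delta_{\nu'}$.

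This gives $\Delta_i\le2R+\alpha\Delta$ for states, and then $\Delta_\ell\le4R+\alpha\Delta$ for agents. So $\Delta\le4HR$. ∎

For general problems, one can restore monotonicity by treating decreases and increases separately, an idea familiar from dynamic shortest paths [13]. Let $F_\ell(b)$ be agent $\ell$'s aggregate value after it has solved its local equations exactly with $b$ fixed. The map $F$ is a monotone $\alpha$-contraction with fixed point $b^*$.

**Proposition III.3.** *Suppose agents first broadcast $F_\ell(b)$ only when $F_\ell(b)<b_\ell-C$. Once no agent can do so, they switch to broadcasting only when $F_\ell(b)>b_\ell+C$. Then each agent broadcasts at most $4R/C$ times, and the process ends with $\|F(b)-b\|\le C$.*

*Proof.* The vector $b$ stays within $R$ of $b^*$. In each phase $b_\ell$ moves in one direction by steps larger than $C$, so it moves at most $2R/C$ times.

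The first phase ends with $F(b)\ge b-C\mathbf 1$. The second phase preserves this inequality, because $F(b)$ can only increase and a broadcasting agent sets $b_\ell$ to the previous value of $F_\ell(b)$. It ends with $F(b)\le b+C\mathbf 1$. ∎

The switch needs one global signal, of the kind already used in [1] to stop the algorithm.

## IV. Application to Traffic Routing

### A. Network set-up

All examples are deterministic directed road networks. An action selects an outgoing road, and every road costs $1$. The optimal cost is then $H$ at every junction and $z^*=H\mathbf 1$, so aggregation causes no error.

Agent $\ell$ is specified by two sets $P_\ell,Q_\ell$ of other agents and a weight $w_\ell$. It owns two junctions, with disaggregation probabilities $1-w_\ell$ and $w_\ell$. The first has a road into the block of each member of $P_\ell$. The second has a road into the block of each member of $Q_\ell$.

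In the variables $x_\ell=(H-b_\ell)/C$, the new aggregate value of agent $\ell$ is

$$f_\ell(x)=\alpha\Big[(1-w_\ell)\max_{\ell'\in P_\ell}x_{\ell'}+w_\ell\max_{\ell'\in Q_\ell}x_{\ell'}\Big]. \tag{2}$$

In the absence of forced broadcasts, $x_\ell$ is replaced by $f_\ell(x)$ exactly when $|f_\ell(x)-x_\ell|>1$. An empty set has maximum $0$. It is realized by a road to an absorbing junction, owned by one extra agent whose value stays at $H$.

We initialize $V(i)=b_\ell$ on $I_\ell$, with $x_\ell=0$ for all agents but one. Such a warm start is allowed in [1]. The zero initialization is also covered if costs may have either sign: adding $\alpha b^0_{\ell'}-b^0_\ell$ to the cost of each road from $I_\ell$ to $I_{\ell'}$ subtracts $b^0_\ell$ from all values of agent $\ell$. With nonnegative costs and zero initialization, as in the experiment of [1], values only increase and each agent triggers at most $R/C$ times.

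### B. Many agents

**Theorem IV.1.** *Let $q\ge20$, $H\ge220$ and $12\le B\le\infty$. Put*

$$K=\lfloor H/220\rfloor,\qquad h_*=\min\{K,\lfloor q/20\rfloor\},\qquad L_*=\lfloor q/(10h_*)\rfloor,$$

*and $N_0=K\min\{B/12,\ L_*^{h_*}\}$. There is a network with $q$ agents, uniform disaggregation probabilities and $R=5C/3$ on which the first $N_0$ iterations are all active, and at least $qN_0$ broadcasts are triggered.*

The threshold turns an average of two inputs into a switch that moves only when both inputs agree. This is the C-element of Muller and Bartky [14]. We use such switches to run nested subroutine calls. Discounting weakens the running signal at every step, so each subroutine stores copies of the signal on entry and later uses them to refresh it.

*Proof.* We first analyze the run without forced broadcasts.

*Step 1: switching rules.* Take $w_\ell=1/2$. Call an agent *off* if $x_\ell=0$ and *on* if $x_\ell\in(3/2,5/3]$. The *depth* of a value $x$ is $H(1-3x/5)$. Thus being on means having depth in $[0,H/10)$. If all agents are on or off, (2) gives three rules.

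- **(R1)** If neither $P_\ell$ nor $Q_\ell$ has a member that is on, then $f_\ell=0$. Agent $\ell$ turns off or stays off.
- **(R2)** If exactly one of the two sets has such a member, then $f_\ell\in(3\alpha/4,5/6]\subset(2/3,5/6]$. Agent $\ell$ is silent, whether it is on or off.
- **(R3)** If $P_\ell$ and $Q_\ell$ have members that are on, with depths $D$ and $D'$, then $f_\ell$ has depth at most $1+(D+D')/2$. If this is below $H/10$ and $\ell$ is off, then $\ell$ turns on.

*Step 2: the network.* Fix $1\le h\le K$ and integers $L_1,\dots,L_h\ge2$. Level $0$ consists of one *control agent* $o$. Level $j\ge1$ has

- control agents $c^j_1,\dots,c^j_{L_j+1}$ and $t^j_1,\dots,t^j_{L_j}$;
- *registers* $s^j_1,\dots,s^j_{L_j}$ and $y^j_1,\dots,y^j_{L_j}$.

The entry and exit of level $j$ are $a_j=c^j_1$ and $e_j=c^j_{L_j+1}$, with $a_0=e_0=o$. Let $\mathcal T$ be the set of all control agents. All remaining agents are *listeners*. For $1\le j\le h$ and $1\le i\le L_j$, the roads are as follows.

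| Agent | $P$ | $Q$ |
|---|---|---|
| $a_h$ | $\{e_h\}$ | $\{e_h\}$ |
| $a_{j-1}$ | $\{c^j_1,\dots,c^j_{L_j}\}$ | $\{c^j_1,\dots,c^j_{L_j}\}$ |
| $t^j_i$ | $\{s^j_i\}$ | $\{e_{j-1}\}$ |
| $c^j_{i+1}$ | $\{y^j_i\}$ | $\{t^j_i\}$ |
| $s^j_i$ | $\{c^j_i\}$ | $\mathcal T\setminus\{e_{j-1}\}$ |
| $y^j_i$ | $\{a_j\}$ | $\mathcal T\setminus\{t^j_i\}$ |
| listener | $\{o\}$ | $\{o\}$ |

Initially $x_{a_h}=5/3$ and all other agents are off.

When exactly one control agent is on, we say that it holds the *token*. A register then turns on after the token visits the member of its set $P$. It turns off after the token visits the control agent missing from its set $Q$. Otherwise it keeps its value. A control agent can turn on only when the token is in its set $Q$.

*Step 3: one call.* Define $\tau_0=1$ and $\tau_j=L_j(\tau_{j-1}+2)+1$.

**Claim.** Suppose the token is at $a_j$ with depth at most $D$, all registers of levels at most $j$ are off, and $D+11j+6<H/10$. Then $\tau_j-1$ iterations later the token is at $e_j$ with depth at most $D+10$, and these registers are off again. In between, the token moves in every iteration, stays in levels at most $j$, and visits $o$ exactly $L_1\cdots L_j$ times. Higher levels do not change.

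The case $j=0$ is immediate. Let $j\ge1$ and drop the superscript $j$. By the table, the token cannot change a higher level from within levels at most $j$ until it has reached $e_j$. The first iteration turns on all $y_i$, with depth at most $D+1$.

Suppose the token is at $c_i$, $i\le L_j$, with depth at most $D+10$. This holds for $i=1$. The following happens.

1. In one iteration $c_i$ turns off, while $a_{j-1}$ and $s_i$ turn on with depth at most $D+11$.
2. By induction on $j$, after $\tau_{j-1}-1$ more iterations the token is at $e_{j-1}$, with depth at most $D+21$. The registers of level $j$ are unchanged.
3. Among $s_1,\dots,s_{L_j}$, only $s_i$ is on. So $t_i$ is the only control agent to turn on next, with depth at most $1+\frac12(2D+32)=D+17$. Both $s_i$ and $e_{j-1}$ turn off.
4. Next $c_{i+1}$ turns on, with depth at most $1+\frac12\big((D+1)+(D+17)\big)=D+10$. Both $y_i$ and $t_i$ turn off.

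At each move, the new token holder has no input that is still on, so it turns off in the following iteration by (R1). The depth bounds in items 1, 3 and 4 are at most $D+11j+6$, so (R3) applies. Repeating for $i=1,\dots,L_j$ proves the claim.

The token has depth at most $D+11j$ at $o$, and its visits there are at least three iterations apart. Hence every listener turns on and then off after each visit.

*Step 4: repeated calls.* From $e_h$ the token returns to $a_h$. Such a *lap* takes $\tau_h$ iterations and adds at most $11$ to the depth. Since

$$11(K-1)+11h+6\le22K-5<H/10,$$

at least $K$ laps are completed.

Put $\Lambda=L_1\cdots L_h$. Because $L_j\ge2$, we have $\tau_j+5\le L_j(\tau_{j-1}+5)$, and so $\Lambda\le\tau_h\le6\Lambda$. During these laps the on/off pattern has period $\tau_h$, and every agent switches in every period. If $6\Lambda\le B$, no agent is silent for $B$ consecutive iterations, and so no broadcast is forced.

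*Step 5: parameters.* Note that $L_*\ge2$. Take $h\le h_*$, $L_1=\dots=L_{h-1}=L_*$ and $2\le L_h\le L_*$. The resulting products $\Lambda$ run from $2$ to $L_*^{h_*}$, with consecutive ratios at most $2$. The largest one not exceeding $B/6$ therefore satisfies $K\Lambda\ge N_0$.

The levels use $1+\sum_j(4L_j+1)\le5h_*L_*\le q/2$ agents. So there are at least $q/2$ listeners, and each broadcasts $2K\Lambda$ times. ∎

Every deviation $|r_\ell-b_\ell|$ in these laps is either at most $C$ or greater than $3C/2$. The theorem therefore survives any choice of thresholds in $[C,3C/2]$, even one that is random or depends on the agent and the history.

The convergence proof in [1] treats the transmitted values as a subsequence of those of the run without a threshold. The example shows that the two runs can differ substantially: here the error stays above $0.9R$ throughout all $K$ laps. Convergence for finite $B$ does hold in our setting, by fact (c) in the proof of Theorem III.1.

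### C. Long horizons

For a fixed number of agents, Theorem IV.1 grows only linearly in $H$. To obtain more, we let the strength of the token serve as a loop counter.

**Theorem IV.2.** *Let $q\ge10$, $H\ge256q^2$ and $B=\infty$. There is a network with $q$ agents and $R=2C$ for which*

$$N\ge\Big(\frac{\sqrt H}{16q}\Big)^{\lfloor(q-3)/7\rfloor}.$$

*Proof.* Put

$$h=\lfloor(q-3)/7\rfloor,\quad n=\frac{\sqrt H}{16q},\quad\epsilon=H^{-1/2},\quad\sigma=4\epsilon^2,\quad\Delta=\frac{\epsilon}{4(h+1)}.$$

Then $\alpha=1-\epsilon^2$, $n\ge1$ and $\epsilon\le1/160$, so $6\sigma<\epsilon/4$. Since $h+1\le q/5$, we also have $\Delta\ge5n\sigma$. For $0\le j\le h+1$ let $\theta_j=1+3\epsilon/4+j\Delta$, so that $\theta_{h+1}=1+\epsilon$.

An agent is now *on* if $x_\ell\in(1,1+\epsilon]$. Rule (R1) still holds. Call an agent *ordinary* if $w_\ell=2\epsilon$. Ordinary agents obey (R2), because in that case $f_\ell\in[\epsilon,1]$. If both sets of an ordinary agent have a member that is on, and that member of $P_\ell$ has value $\xi$, then

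$$f_\ell\ge\alpha[(1-2\epsilon)\xi+2\epsilon]\ge\xi-\sigma. \tag{3}$$

*The network.* There is a start agent $c_{h+1}$ with $P=Q=\emptyset$ and initial value $1+\epsilon$. Level $0$ is an ordinary agent $e_0$ with $P=Q=\{c_1\}$. Each level $j=1,\dots,h$ has the seven agents below. Here $\mathcal T$ is the set of all agents named $c$, $t$, $s'$, $v$ or $e$.

| Agent | $P$ | $Q$ | Weight |
|---|---|---|---|
| $c_j$ | $\{c_{j+1},t_j\}$ | $\{c_{j+1},s_j\}$ | ordinary |
| $y_j$ | $\{c_{j+1}\}$ | $\mathcal T\setminus\{v_j\}$ | ordinary |
| $t_j$ | $\{e_{j-1}\}$ | $\{e_{j-1}\}$ | ordinary |
| $s_j$ | $\{e_{j-1}\}$ | $\emptyset$ | $\alpha(1-w)=1/\theta_j$ |
| $s'_j$ | $\{e_{j-1},t_j\}$ | $\{t_j\}$ | $\alpha(1-w)=1/\theta_j$ |
| $v_j$ | $\{s'_j\}$ | $\emptyset$ | $\alpha(1-w)=1/(1+\epsilon/2)$ |
| $e_j$ | $\{y_j\}$ | $\{v_j\}$ | ordinary |

These weights lie in $(0,1)$ because $\alpha(1+\epsilon/2)>1$. With the absorbing agent we have used $7h+3\le q$ agents. Any others have $P=Q=\emptyset$.

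*A branch.* Suppose $e_{j-1}$ is on at time $k$, with value $\xi\ge\theta_j-4\sigma$, and is off at times $k+1$ and $k+2$. Suppose also that $y_j$ is the only agent of level $j$ that is on at time $k$, and that $c_{j+1}$ remains off. At time $k$, both $s_j$ and $s'_j$ have $f=\xi/\theta_j$. At time $k+1$, the agent $t_j$ is on with value $\alpha\xi$.

*Case $\xi>\theta_j$.* At time $k+1$, both $s_j$ and $s'_j$ are on, with value $\xi/\theta_j\le1+\epsilon/4$. At time $k+2$, the agents $t_j$ and $s_j$ are off, and by (3) $c_j$ is on with value at least $\xi-2\sigma$. The agent $s'_j$ does not move in that iteration, since its new target $\alpha^2\xi$ is within $\epsilon$ of its value. It is off at time $k+3$. Its value never exceeds $1+\epsilon/4$, so $v_j$ stays off.

*Case $\xi\le\theta_j$.* Both $s_j$ and $s'_j$ are still off at time $k+1$, so $c_j$ stays off by (R2). At time $k+2$, $t_j$ is off and $s'_j$ is on, with value $\alpha^2\xi\ge\theta_j-6\sigma>1+\epsilon/2$. Thus $v_j$ is on at time $k+3$, and $s'_j$ is off. At time $k+4$, the agents $y_j$ and $v_j$ are off, and $e_j$ is on with value at least the former value of $y_j$ minus $\sigma$.

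So the token returns to $c_j$ in the first case and leaves through $e_j$ in the second. Some member of $\mathcal T$ is on at every time, and when $v_j$ is on it is the only one. Hence $y_j$ keeps its value from the time it is set until $v_j$ releases it.

*One call.* We claim the following for $0\le j\le h$. Suppose the token is at $c_{j+1}$ with value $\xi_0\ge\theta_{j+1}-2\sigma$, and all levels at most $j$ are off. Then it reaches $e_j$ with value at least $\xi_0-2\sigma$, having visited $e_0$ at least $n^j$ times. At that moment all other agents of these levels are off.

For $j=0$ this follows from (3). For $j\ge1$, the first iteration turns on $c_j$ and $y_j$ with values at least $\xi_0-\sigma\ge\theta_j-2\sigma$. Whenever $c_j$ has a value $\xi'\ge\theta_j-2\sigma$, induction brings the token to $e_{j-1}$ with a value $\xi\ge\xi'-2\sigma$, and the branch analysis applies. In its first case, the new value of $c_j$ is at least $\max\{\theta_j-2\sigma,\ \xi'-4\sigma\}$.

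Consequently the $i$-th arrival at $e_{j-1}$ has value at least $\theta_{j+1}-(4i+1)\sigma$. The second case therefore requires $(4i+1)\sigma\ge\Delta$, which implies $i\ge n$. It must eventually occur, since every iteration is active and $N$ is finite by Theorem III.1. Then $e_j$ receives a value of at least $\xi_0-2\sigma$. This proves the claim, and $j=h$ gives the theorem. ∎

### D. Comparison with the upper bound

Let $N^*(q,H,B)$ be the largest value of $N$ over all problems with $q$ agents and horizon $H$, and all starts with $\|z^0-z^*\|\le2C$.

**Corollary IV.3.**

1. *If $H\ge2$, then $N^*(q,H,0)\le2H$.*
2. *If $q\ge H\ge220$, then $(21q/H)^{H/440}\le N^*(q,H,\infty)\le(5q/H)^{2H}$.*
3. *If $q\ge10$ and $H\ge256q^3$, then $H^{q/192}\le N^*(q,H,\infty)\le H^q$.*
4. *If $12\le B\le2^{\lfloor\min(q,H)/220\rfloor}$, then $BH/5280\le N^*(q,H,B)\le2(B+1)H$.*

*Proof.* For $R=2C$ and $H\ge2$ we have $m\le2H$. The upper bounds follow from Theorem III.1 and $\binom ab\le(ea/b)^b$.

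For part 2, Theorem IV.1 has $h_*=K\ge H/440$ and $L_*\ge\lfloor22q/H\rfloor\ge21q/H$. For part 3, the base in Theorem IV.2 is at least $(H/256)^{1/6}\ge H^{1/12}$, and the exponent is at least $q/16$. For part 4, $L_*^{h_*}\ge B$, so $N_0=KB/12$. ∎

In the range of part 4, Theorem IV.1 gives $\Omega(qBH)$ triggered broadcasts. Agents that always broadcast bring every change to at most $C$ using $O(qH)$ broadcasts. The threshold can thus multiply the number of messages by a factor of order $B$.

## V. Conclusion

The dependence on $B$ left unspecified in [1] is linear in the worst case, over an exponentially large range of $B$, even when the network is perfect. Without forced broadcasts, one wrong value can set off exponentially many messages. These lower bounds concern the communication of the threshold rule. The accuracy guarantee (1) always holds, and the ordered rule of Proposition III.3 needs at most eight broadcasts per agent on our examples.

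Two questions remain. For large $q$ and $q<H<256q^3$, our bounds on $N^*(q,H,\infty)$ are $2^{\Omega(q)}$ and $(9H/q)^q$, which leaves a factor of up to $O(\log q)$ in the exponent. Our networks also have junctions of large degree and are not required to be planar. We do not know whether the same behavior occurs on planar road networks.
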